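# Nonparametric Jackknife Estimation with Many Weak and Invalid Instruments and Exclusion Robust Surrogate Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric jackknife instrumental variable estimator learns a structural function from $K$ experiments of only $n$ units each, provided that every experiment satisfies the exclusion restriction. In this paper, we determine what can be learned when an unknown fraction $\varepsilon$ of the experiments violate it arbitrarily. We assume bounded residuals and a hypothesis class that is compact in the supremum norm. We replace the squared loss of the jackknife by bounded polynomial losses, which can be estimated without bias inside each experiment. When $\varepsilon$ and a complexity term $\eta$ are below a small constant, the squared moment error of the resulting estimator on 90% of experiments is at most of order
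$$\frac{\varepsilon+\eta}{n\min\{n,\log(e+\varepsilon/\eta)\}}.$$
For a finite class, $\eta\asymp\sqrt{\log|\mathcal H|/K}$, and no estimator does better in the worst case over classes of that size. At fixed $n$ the error therefore stops at order $\sqrt\varepsilon/n$, well below the sampling noise of one experiment. We then show that this floor disappears when direct effects are shifts of a common unknown error distribution. Two units per experiment then give consistent estimation under a plurality rule. For fixed $n\ge4$, small fixed $\varepsilon$ and polynomial entropy, the error is of order $1/\log K$, which cannot be improved in general. We also obtain prediction intervals for the long-term outcome of a new experiment from the same population that are valid without any exclusion restriction.

## 1 Introduction

Nonparametric instrumental variable (NPIV) regression asks for a function $h$ of an endogenous variable $S$ such that
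$$\mathbb E[Y-h(S)\mid A]=0,\tag{1}$$
where $Y$ is an outcome and $A$ is an instrument (Newey and Powell, 2003). In the many-weak-IV setting, $A$ takes $K$ values and each is seen only $n$ times. Bibaut, Kallus and Lal (2024) extended the jackknife of Angrist et al. (1999) to this setting with an estimator they call npJIVE. Van der Laan et al. (2025) developed the corresponding efficiency theory.

Their motivating problem is long-term causal inference. There $A$ indexes past experiments, $S$ is a short-term measurement, and $h(S)$ predicts the long-term outcome $Y$. Equation (1) then says that *every* past treatment acted on $Y$ only through $S$. In a large archive this is hard to believe. Bibaut et al. (2024) raise the concern, and Bibaut et al. (2023) address it when proxies for the missing pathway are available. The guarantees for npJIVE need (1) at every value of $A$, as does recent minimax theory for weak NPIV (Han et al., 2026).

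For linear models, an unknown set of invalid instruments can be handled by majority or plurality rules (Kang et al., 2016; Bowden et al., 2016; Hartwig et al., 2017; Guo et al., 2018). Li and Guo (2020) treat nonlinear outcome models. The consistency of these methods rests on each instrument's own estimate becoming precise, which does not happen when $n$ is small. Methods designed for many instruments instead restrict the direct effects to be orthogonal to the first stage (Kolesár et al., 2015), or use heteroskedasticity in a linear model (Ye et al., 2024).

In this paper, we allow a nonparametric $h$, any $n\ge2$, and an unknown fraction $\varepsilon$ of experiments with arbitrary direct effects. The key observation is that an invalid experiment is still a random sample. Its $n$ units give an unbiased estimate of every polynomial of degree at most $n$ in its direct effect. A bounded polynomial of that degree can resolve distances of order $1/n$, although the direct effect itself can be estimated only to order $1/\sqrt n$.

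Throughout, residuals are bounded and the hypothesis class is compact in the supremum norm. The contributions and organization are as follows.

1. In Section 2, we introduce a polynomial npJIVE estimator that does not need to know $\varepsilon$. We bound its error and prove a matching worst-case lower bound in $K$, $n$, $\varepsilon$ and the size of the class.
2. In Section 2.2, we find the exact price of invalid experiments as $K\to\infty$ for even $n$, among estimators that take values in the class.
3. In Section 3, we apply these results to surrogate indices and give assumption-lean prediction intervals for a new experiment from the same population.
4. In Section 4, we assume in addition that direct effects shift a common error distribution. Two units per experiment then identify $h$ under a plurality rule, and four attain the optimal rate in $K$ at fixed $n$ and $\varepsilon$.

Several tools come from elsewhere. Unbiased estimation of polynomials goes back to Halmos (1946). The resolution $1/\sqrt{n\min\{n,\log K\}}$ appears in the estimation of a population of binomial parameters (Tian et al., 2017; Vinayak et al., 2019). Fourier methods gain a similar logarithm when estimating a Gaussian null from mean-shifted observations (Cai and Jin, 2010; Kotekal and Gao, 2024). Our lower bounds use moment matching, as in Lepski et al. (1999) and Cai and Low (2011). None of these works involves instruments or an unknown structural function.

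Our results are statistical. The estimators search over a net of the hypothesis class, and we make no claim of computational efficiency.

## 2 The Polynomial npJIVE Estimator for NPIV with Many Weak and Invalid IVs

An experiment is a distribution $P$ of $(S,Y)$. The experiments $P_1,\dots,P_K$ are independent draws from an unknown population $\Pi$. From $P_a$ we observe $n\ge2$ independent units $(S_{ai},Y_{ai})$. For $h$ in a class $\mathcal H$, write
$$r_{ai}(h)=Y_{ai}-h(S_{ai}),\qquad \Delta_h(P)=\mathbb E_P[Y-h(S)].$$
Thus $\Delta_h$ is the violation of (1), and we view it as a random variable under $\Pi$. We assume that $|Y-h(S)|\le1$ for all $h\in\mathcal H$ and that $\mathcal H$ is compact in the supremum norm. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1 (Partial exclusion).** Some $h_0\in\mathcal H$ satisfies $\Pi(\Delta_{h_0}\ne0)\le\varepsilon$.

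We call $P$ *valid* if $\Delta_{h_0}(P)=0$. Invalid experiments may have any first stage and any direct effect.

The npJIVE estimator minimizes an unbiased estimate of $\mathbb E_\Pi\Delta_h^2$, and this criterion is not robust. Let $S=\pm1$ and $h(s)=\beta s$ with $|\beta|\le1/2$. Let valid experiments have $Y=0$ and $\mathbb E_PS=\pm\sqrt\varepsilon$, and let invalid ones have constant $S$ and $Y=S/2$. The population minimizer is $\beta=1/(4-2\varepsilon)$. It errs by at least $\sqrt\varepsilon/4$ on every valid experiment, however large $n$ is.

We therefore change the loss. For a polynomial $q(x)=\sum_{j\le n}c_jx^j$, define
$$\widehat q(r_1,\dots,r_n)=\sum_{j\le n}c_j\binom nj^{-1}\sum_{|I|=j}\prod_{i\in I}r_i,\qquad 
\widehat Q_q(h)=\frac1K\sum_{a=1}^K\widehat q\big(r_{a1}(h),\dots,r_{an}(h)\big).$$
Then $\widehat Q_q(h)$ is unbiased for $Q_q(h)=\mathbb E_\Pi\,q(\Delta_h)$. The choice $q(x)=x^2$ gives the leave-one-out form of the npJIVE risk.

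We want losses that rise steeply near zero, stay bounded, and have estimates of moderate size. Let $\bar m=\max\{1,\lfloor n/4\rfloor\}$. For $n\le3$, put $q_1(x)=x^2$. For $n\ge4$ and $1\le m\le\bar m$, put $k=n-2m$, $b=\sqrt{2m/k}$ and
$$q_m(x)=\frac12-\frac{(1-x^2)^m}{2b}\int_0^b\operatorname{Re}\,(1+\mathrm iux)^k\,du.$$

**Lemma 1.** *For $1\le m\le\bar m$ and $|x|\le1$,*
$$c\min\{1,nmx^2\}\le q_m(x)\le\min\{1,nmx^2\}.$$
*Moreover, $|\widehat q_m|\le6^m$ on $[-1,1]^n$.*

To measure complexity, fix $\zeta\in(0,1/2]$. Choose $\eta\in(0,1]$ and a supremum-norm $\delta$-net $\mathcal H_\delta\subseteq\mathcal H$ with $M$ elements such that
$$\delta=\sqrt{\eta/n},\qquad \log(2M/\zeta)\le K\eta^2.\tag{2}$$
Write $\widehat Q_m$ and $Q_m$ for the quantities attached to $q_m$, and let $w_m=12^m\eta$. Our estimator is
$$\widehat h\in\operatorname*{argmin}_{h\in\mathcal H_\delta}\ \max_{1\le m\le\bar m}\big\{\widehat Q_m(h)-2w_m\big\}.\tag{3}$$
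The maximum is a lower confidence bound on the fraction of experiments that $h$ would have to declare invalid.

### 2.1 Analysis of polynomial npJIVE

Define
$$L=\min\{n,\log(e+\varepsilon/\eta)\},\qquad s^2=\frac{\varepsilon+\eta}{nL}.\tag{4}$$

**Theorem 1 (Upper bound).** *Under Assumption 1 and (2), with probability at least $1-\zeta$,*
$$\mathbb E_\Pi\min\{1,\,nL\Delta_{\widehat h}^2\}\le C(\varepsilon+\eta).$$
*On the same event, $\Pi(|\Delta_{\widehat h}|\ge t)\le C\max\{\varepsilon+\eta,\ s^2/t^2\}$ for every $t>0$.*

**Remark 1.** The proof needs only $\Pi(|\Delta_{h_0}|>\delta)\le\varepsilon$, so every experiment may have a small direct effect. It also applies to fixed experiments, with $\Pi$ their empirical distribution.

The lower bound covers every rule that predicts $\mathbb E_PY$ from the distribution $P^S$ of the surrogate, whether or not the rule has the form $\mathbb E_Ph(S)$.

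**Theorem 2 (Lower bound).** *Let $1\le d\le K$ be an integer and $\varepsilon\in[0,1/2]$. Define $s$ by (4) with $\eta=\sqrt{d/K}$. There is a class of $2^d$ functions with the following property. For every data-dependent rule $\widehat\phi$, some $\Pi$ satisfying Assumption 1 has*
$$\mathbb E\,\Pi\Big(P\text{ is valid and }\big|\mathbb E_PY-\widehat\phi(P^S)\big|\ge cs\Big)\ge\frac16.$$

Take $\zeta=1/20$ and let $\varepsilon+\eta$ be below a small constant. The two theorems show that the 90th percentile of the error has minimax order $s$, in the worst case over classes of a given size. There are three regimes.

| Regime | Minimax squared error |
|---|---|
| $\varepsilon\le\eta$ | $\eta/n$ |
| $\eta<\varepsilon\le e^n\eta$ | $\varepsilon/\{n\log(e+\varepsilon/\eta)\}$ |
| $\varepsilon>e^n\eta$ | $\varepsilon/n^2$ |

Thus about $\sqrt{Kd}$ invalid experiments cost nothing. Beyond that, additional experiments help only logarithmically, and eventually not at all.

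**Remark 2 (Smooth classes).** For a Hölder ball of smoothness $\alpha$ on $[0,1]^p$, we can take $\eta\asymp(n^{p/2\alpha}/K)^{2\alpha/(4\alpha+p)}$. For fixed $\varepsilon>0$ and $n\le K^a$ with $a<2\alpha/p$, this gives $s^2\asymp\varepsilon/(n\min\{n,\log K\})$. The case $d=1$ of Theorem 2 matches this rate for any class bounded by $1/2$ that contains a pair $\pm h$, where $h$ takes both values $\pm1/8$. We do not claim that the term $\eta$ is optimal for each individual class.

**Remark 3 (Instrument strength).** For $d=1$, the proof compares two slopes when valid experiments move the surrogate mean by $\pm\tau$. Up to constants, and for small $\varepsilon+\eta$, the slopes can be distinguished exactly when the concentration parameter $nK\tau^2$ exceeds $(\sqrt K+\varepsilon K)/L$. At $\varepsilon=0$ this is the $\sqrt K$ threshold of Chao et al. (2012) and Mikusheva and Sun (2022).

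**Remark 4 (Corrupted data).** Suppose invalid experiments could be arbitrary batches of $n$ observations, as in Qiao and Valiant (2018). Then squared error of order $\varepsilon/n$ would be unavoidable (Appendix B). The factor $L$ is gained because invalid experiments are random samples.

### 2.2 The exact price at a fixed experiment size

Let $n$ be even, let $t\in(0,1)$, and let $T_j$ be the Chebyshev polynomial of degree $j$. Define
$$\Lambda=\coth^2\!\Big(\frac n2\operatorname{artanh}t\Big),\qquad T=\cosh(n\operatorname{artanh}t),\qquad
q^{(t)}(x)=\frac{T-T_{n/2}\big(\frac{1+t^2-2x^2}{1-t^2}\big)}{T+1}.$$
The loss $q^{(t)}$ is an inverted Dolph–Chebyshev window (Dolph, 1946).

**Theorem 3 (Exact price).**

*(a) Under Assumption 1 and (2), a minimizer $\widehat h$ of $\widehat Q_{q^{(t)}}$ over $\mathcal H_\delta$ satisfies*
$$\Pi(|\Delta_{\widehat h}|\ge t)\le\Lambda\varepsilon+C_{n,t}\,\eta$$
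*with probability at least $1-\zeta$, where $C_{n,t}$ depends only on $n$ and $t$.*

*(b) For every $M\ge2$ there is a class of $M$ functions such that, for every $K$ and every estimator with values in that class, some $\Pi$ satisfying Assumption 1 has*
$$\mathbb E\,\Pi(|\Delta_{\widehat h}|\ge t)\ge(1-1/M)\min\{1,\Lambda\varepsilon\}.$$

For $n=2$ we have $q^{(t)}(x)=x^2$ and $\Lambda=1/t^2$, so the npJIVE loss is optimal in this sense. For larger $n$, the factor $\Lambda$ approaches one exponentially in $nt$. Part (b) uses the restriction to the class. For unrestricted estimators we have only the order given by Theorem 2.

## 3 An Application: Exclusion Robust Surrogate Indices

### 3.1 Background

A surrogate index predicts a long-term outcome from short-term measurements (Prentice, 1989; Athey et al., 2019). A regression-based index can fail because $S$ and $Y$ are confounded, or because the treatment reaches $Y$ by another path. Using past experiments as instruments removes the first problem. We now allow the second in some of those experiments.

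### 3.2 Causal model

Add a direct effect to the structural model of Bibaut et al. (2024):
$$S=f_S(A,U,\omega_S),\qquad Y=f_Y(S,\omega_Y)+g_Y(U,\omega_Y)+\alpha_A(S,U,\omega_Y).\tag{5}$$
Here $A$, the confounder $U$, and the noises $\omega_S,\omega_Y$ are independent. For $h_0(s)=\mathbb Ef_Y(s,\omega_Y)+\mathbb Eg_Y(U,\omega_Y)$, the violation $\Delta_{h_0}(P_a)$ is the mean direct effect of treatment $a$. Assumption 1 holds if $h_0\in\mathcal H$ and at most a fraction $\varepsilon$ of treatments have a direct effect. The populations used in Theorem 2 have the form (5), so this structure does not improve the rate.

### 3.3 Inference for a novel treatment

First let the novel experiment $P_{\rm new}$ be an independent draw from $\Pi$. Fix $\gamma\in(0,1)$ and take $\widehat h$ from (3). Let $\widehat t$ be the infimum of those $t\in(0,1]$ for which some $m$ satisfies
$$\widehat Q_m(\widehat h)+w_m\le\gamma\min_{t\le|x|\le1}q_m(x).$$
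Put $\widehat t=1$ if there is no such $t$.

**Corollary 1 (Prediction interval).** *Assume (2). For every $\Pi$, the interval $\mathbb E_{P_{\rm new}}\widehat h(S)\pm\widehat t$ contains $\mathbb E_{P_{\rm new}}Y$ with probability at least $1-\gamma-\zeta$. If Assumption 1 holds and $\varepsilon+\eta\le c\gamma$, then $\widehat t\le Cs/\sqrt\gamma$ with probability at least $1-\zeta$.*

Coverage needs no exclusion restriction and no identification condition. It is on average over experiments, as in the moment-based intervals of Armstrong et al. (2022). In practice the center is estimated from the new experiment's short-term data, and its sampling error must be added.

Next consider a fixed novel treatment with no direct effect and target $\theta(h_0)$, where $\theta(h)=\mathbb E\,h(S^{\rm new})$. Let $\Pi_0$ be the population of valid experiments, and let $\|\cdot\|_0$ be the norm of $L^2(\Pi_0)$.

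**Corollary 2 (Weak norm and functionals).** *Under the conditions of Theorem 1, suppose that for some $\kappa\in(0,1]$,*
$$\Pi_0(|\Delta_h|\ge\kappa\|\Delta_h\|_0)\ge\kappa\quad\text{for all }h\in\mathcal H,$$
*and that $\varepsilon+\eta\le c\kappa$. Then $\|\Delta_{\widehat h}\|_0\le C\kappa^{-3/2}s$ with probability at least $1-\zeta$. If also $\theta(h)=\int v(P)\,\mathbb E_Ph(S)\,d\Pi_0(P)$ on $\mathcal H$, then on that event*
$$|\theta(\widehat h)-\theta(h_0)|\le C\kappa^{-3/2}\|v\|_0\,s.$$

The norm $\|\Delta_h\|_0$ is the weak norm used to analyze npJIVE, restricted to valid experiments. The small-ball condition rules out features of $h$ that only a few experiments move.

## 4 Point Identification under Homogeneous Direct Effects

By Theorem 2, consistency at fixed $n$ needs more than Assumption 1. The following restriction is enough.

**Assumption 2 (Homogeneous direct effects).** We have $\varepsilon<1$, and the distribution $\nu$ of $Y-h_0(S)-\Delta_{h_0}(P)$ under $P$ is the same for $\Pi$-almost every $P$.

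This holds in (5) when $f_Y$ does not depend on $\omega_Y$ and each $\alpha_a$ is a constant. The distribution $\nu$ is unknown. The first stage, the confounding, and the dependence between direct effects and first stages remain unrestricted.

### 4.1 Identification from two units

Let $\mu$ and $\nu$ be distributions on $[-1,1]$, with $\nu$ of mean zero. Let $F_{\mu,\nu}$ be the law of $(\alpha+V_1,\alpha+V_2)$ for independent $\alpha\sim\mu$ and $V_1,V_2\sim\nu$. Let $F_h$ be the law of $(r_{a1}(h),r_{a2}(h))$.

Under Assumption 2, $F_{h_0}$ has the form $F_{\mu,\nu}$. Kotlarski's (1967) lemma recovers $\mu$ within such a location model. That is not sufficient here, because the residuals of a wrong $h$ need not follow a location model and might merely imitate one. The next lemma shows that imitation is impossible.

**Lemma 2 (Rigidity).** *Let $P$ be a random probability measure on $[-1,1]$ with $\mathbb E[P\otimes P]=F_{\mu,\nu}$. Then $P$ is almost surely a translate of $\nu$, and its mean has distribution $\mu$.*

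For laws on $[-2,2]^2$, define
$$\operatorname{dist}(F,F')=\sup_{l,l'\ge0}4^{-l-l'}\Big|\int x^ly^{l'}\,d(F-F')\Big|.$$
Let $\widehat F_h$ be the empirical version of $F_h$. Choose $(\widehat h,\widehat\mu,\widehat\nu)$ to maximize $\mu(\{0\})$ over $h\in\mathcal H_\delta$, $\mu$ and $\nu$, subject to
$$\operatorname{dist}(\widehat F_h,F_{\mu,\nu})\le4\eta+\delta.$$

**Theorem 4 (Two units suffice).** *Fix $n\ge2$, $\mathcal H$, and a population $\Pi$ satisfying Assumptions 1 and 2. Let $K\to\infty$ with $\zeta,\eta\to0$ satisfying (2), and let*
$$\mathcal H_0=\{h\in\mathcal H:\Pi(\Delta_h=0)\ge\Pi(\Delta_{h_0}=0)\}.$$
*Then $\inf_{h\in\mathcal H_0}\|\widehat h-h\|_\infty\to0$ in probability. In particular, $\widehat h$ is consistent for $h_0$ under the plurality rule $\mathcal H_0=\{h_0\}$.*

The plurality rule can hold even when most experiments are invalid. One unit per experiment is not enough. In that case only the pooled law of $(S,Y)$ is observed, and every $h$ with mean-zero pooled residual is compatible with it.

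### 4.2 The optimal rate from four units

With four units we can check directly that a function of one residual is unbiased for a power of $\Delta_h$. Let $J\ge3$ be odd, let $D=2J-2$, and take the Fejér loss
$$q(x)=1-\Big(\frac{T_J(x)}{Jx}\Big)^2=\sum_{j=1}^Dc_jx^j.$$
For a real power series $g(r)=\sum_la_lr^l$, put $\|g\|_*=\sum_l2^l|a_l|$. Let $B=e^{A_0D}$, where $A_0$ is the absolute constant of Lemma 4 in Appendix E. Let $\mathcal G$ consist of the tuples $(g_0,\dots,g_D)$ with $g_0=1$ and $\|g_j\|_*\le B$. Writing $r_{ai}=r_{ai}(h)$, define
$$\widehat Q(h,g)=\frac1K\sum_a\sum_{j=1}^Dc_jg_j(r_{a1}),$$
$$\widehat R(h,g)=\frac1K\sum_a\sum_{j=1}^D\big\{g_j(r_{a1})-r_{a2}g_{j-1}(r_{a1})\big\}\big\{g_j(r_{a3})-r_{a4}g_{j-1}(r_{a3})\big\}.$$
The second statistic is the npJIVE cross-fold product applied to pairs of units. Let $(\widehat h,\widehat g)$ minimize $\widehat Q$ over $\mathcal H_\delta\times\mathcal G$ subject to $\widehat R\le45DB^2\eta$. Take $J$ to be the largest odd integer below $c_1\log(1/\eta)$, for a small absolute constant $c_1$.

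**Theorem 5 (Rate under homogeneity).**

*(a) Let $n\ge4$, let Assumptions 1 and 2 and (2) hold, and let $\eta\le c$. With probability at least $1-\zeta$, for every $t>0$,*
$$\Pi(|\Delta_{\widehat h}|\ge t)\le(\varepsilon+\eta^{1/4})\Big(1+\frac{C}{t^2\log^2(1/\eta)}\Big).$$

*(b) Fix $n$ and $\varepsilon\in(0,1/2]$, and let $\mathcal H=\{s\mapsto\pm s/4\}$ on $[-1,1]$. For all large $K$ and every rule $\widehat\phi$, some $\Pi$ satisfying Assumptions 1 and 2 has*
$$\mathbb E\,\Pi\Big(P\text{ is valid and }\big|\mathbb E_PY-\widehat\phi(P^S)\big|\ge\frac{c\sqrt{\varepsilon/n}}{\log K}\Big)\ge\frac16.$$

For classes of polynomial entropy and fixed $n$, we can take $\log(1/\eta)\asymp\log K$. The two parts then match in $K$ for small fixed $\varepsilon$. We leave open the rate for $n=2$ and $n=3$.

## References

- Angrist, J., Imbens, G., and Krueger, A. (1999). Jackknife instrumental variables estimation. *J. Appl. Econometrics* 14.
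- Armstrong, T., Kolesár, M., and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.
- Athey, S., Chetty, R., Imbens, G., and Kang, H. (2019). The surrogate index. NBER Working Paper 26463.
- Bibaut, A., Kallus, N., Ejdemyr, S., and Zhao, M. (2023). Long-term causal inference with imperfect surrogates using many weak experiments, proxies, and cross-fold moments. arXiv:2311.04657.
- Bibaut, A., Kallus, N., and Lal, A. (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.
- Bowden, J., Davey Smith, G., Haycock, P., and Burgess, S. (2016). Consistent estimation in Mendelian randomization with some invalid instruments using a weighted median estimator. *Genet. Epidemiol.* 40.
- Cai, T., and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.
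- Cai, T., and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Chao, J., Swanson, N., Hausman, J., Newey, W., and Woutersen, T. (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. *Econometric Theory* 28.
- Dolph, C. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* 34.
- Guo, Z., Kang, H., Cai, T., and Small, D. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *JRSS B* 80.
- Halmos, P. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.
- Han, S., Lane, S., and Sokullu, S. (2026). Weak identification in nonparametric instrumental variables models. arXiv:2612.39251.
- Hartwig, F., Davey Smith, G., and Bowden, J. (2017). Robust inference in summary data Mendelian randomization via the zero modal pleiotropy assumption. *Int. J. Epidemiol.* 46.
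- Kang, H., Zhang, A., Cai, T., and Small, D. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA* 111.
- Kolesár, M., Chetty, R., Friedman, J., Glaeser, E., and Imbens, G. (2015). Identification and inference with many invalid instruments. *J. Bus. Econom. Statist.* 33.
- Kotekal, S., and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
- Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Li, S., and Guo, Z. (2020). Causal inference for nonlinear outcome models with possibly invalid instrumental variables. arXiv:2010.09922.
- Mikusheva, A., and Sun, L. (2022). Inference with many weak instruments. *Rev. Econom. Stud.* 89.
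- Newey, W., and Powell, J. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.
- Prentice, R. (1989). Surrogate endpoints in clinical trials: definition and operational criteria. *Stat. Med.* 8.
- Qiao, M., and Valiant, G. (2018). Learning discrete distributions from untrusted batches. *ITCS*.
- Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- van der Laan, L., Kallus, N., and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.
- Vinayak, R., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Ye, T., Liu, Z., Sun, B., and Tchetgen Tchetgen, E. (2024). GENIUS-MAWII: for robust Mendelian randomization with many weak invalid instruments. *JRSS B* 86.

## A Proofs for polynomial npJIVE

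### A.1 Proof of Lemma 1

The case $n\le3$ is immediate. For $n\ge4$ we have $k\ge n/2$ and $b\le1$. Since $q_m$ is even and $q_m(0)=0$, take $x\in(0,1]$. Write
$$q_m(x)=\frac1{2b}\int_0^b(1-a\cos\vartheta)\,du,\qquad a=(1-x^2)^m(1+u^2x^2)^{k/2},\qquad\vartheta=k\arctan(ux).$$
Because $kb^2=2m$, we have $1-mx^2\le a\le1$ and $a\ge0$. Hence $0\le q_m\le1$. Also $1-a\cos\vartheta\le mx^2+k^2u^2x^2/2$, so
$$q_m(x)\le mx^2(1+k/3)/2\le nmx^2.$$

For the lower bound, use $1-a\cos\vartheta\ge(1-\cos\vartheta)/2$ and $d\vartheta/du\le kx$. With $\Theta=k\arctan(bx)\ge\pi kbx/4$, this gives
$$q_m(x)\ge\frac1{4kbx}\int_0^\Theta(1-\cos\vartheta)\,d\vartheta\ge\frac\pi{16}\Big(1-\frac{\sin\Theta}\Theta\Big)\ge c\min\{1,\Theta^2\}.$$
It remains to note that $k^2b^2=2mk\ge nm$.

Finally, $\widehat q_m$ is the unique symmetric multi-affine polynomial that equals $q_m$ on the diagonal. It is therefore the average over permutations of
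$$\frac12-\frac1{2b}\prod_{l=1}^m(1-r_{2l-1}r_{2l})\int_0^b\operatorname{Re}\prod_{i>2m}(1+\mathrm iur_i)\,du.$$
On the cube, this has absolute value at most $\{1+2^m(1+b^2)^{k/2}\}/2\le6^m$. ∎

### A.2 Proof of Theorem 1

Apply Hoeffding's inequality to each pair $(h,m)$ with failure probability $\zeta2^{-m}/M$. By (2) and $2M/\zeta\ge4$, with probability at least $1-\zeta$,
$$|\widehat Q_m(h)-Q_m(h)|\le6^m\sqrt{2+m}\,\eta\le w_m\quad\text{for all }h\in\mathcal H_\delta\text{ and all }m.\tag{6}$$

Choose $h_1\in\mathcal H_\delta$ within $\delta$ of $h_0$. Outside a set of experiments of mass $\varepsilon$ we have $|\Delta_{h_1}|\le2\delta$, even under the weaker condition of Remark 1. Lemma 1 gives $Q_m(h_1)\le\varepsilon+4m\eta\le\varepsilon+w_m$. So the objective in (3) is at most $\varepsilon$ at $h_1$, and hence at $\widehat h$. Consequently,
$$Q_m(\widehat h)\le\widehat Q_m(\widehat h)+w_m\le\varepsilon+3w_m\quad\text{for every }m.\tag{7}$$

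Take $m^*=\min\{\bar m,\max\{1,\lfloor\log_{12}(\varepsilon/\eta)\rfloor\}\}$. Then $m^*\asymp L$ and $w_{m^*}\le\max\{12\eta,\varepsilon\}$. The lower bound in Lemma 1 gives the first claim, and Markov's inequality gives the second. ∎

### A.3 Proof of the corollaries

The event (6) does not require Assumption 1. On it, every $t$ in the definition of $\widehat t$ satisfies $\Pi(|\Delta_{\widehat h}|\ge t)\le\gamma$, by Markov's inequality. Since $|\Delta_{\widehat h}|\le1$, we get $\Pi(|\Delta_{\widehat h}|>\widehat t)\le\gamma$, which proves coverage. By (7) and Lemma 1, the defining inequality holds at $m^*$ whenever $C(\varepsilon+\eta)\le c\gamma\min\{1,nLt^2\}$. This bounds $\widehat t$ and proves Corollary 1.

For Corollary 2, put $t=\kappa\|\Delta_{\widehat h}\|_0$ and suppose $t>0$. The small-ball condition and Theorem 1 give
$$\kappa/2\le\Pi(|\Delta_{\widehat h}|\ge t)\le C\max\{\varepsilon+\eta,s^2/t^2\}.$$
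As $\varepsilon+\eta\le c\kappa$, this forces $t^2\le2Cs^2/\kappa$. On valid experiments $\mathbb E_P[h_0(S)-\widehat h(S)]=\Delta_{\widehat h}(P)$, so Cauchy–Schwarz gives the last claim. ∎

## B Proof of Theorem 2

### B.1 Moment matching

Write $[u]$ for the point mass at $u$, and define
$$G_\pm=\tfrac12\big([(\tau,\pm\tau/4)]+[(-\tau,\mp\tau/4)]\big).$$
Fix $n_*\ge1$. For a signed measure $\lambda$ on $\mathbb R^2$, put $\lambda_{jl}=\int x^jy^l\,d\lambda$ and
$$\|\lambda\|^2=\sum_{j,l\ge0}\frac{n_*^{j+l}}{j!\,l!}\lambda_{jl}^2.$$
We use the analogous norm on $\mathbb R$. These norms multiply over tensor products.

**Lemma 3.** *If $n_*\tau^2\le1$, then $\|G_+-G_-\|\le Cn_*\tau^2$. Suppose also that $k$ is an integer with $1\le k\le n_*$ and $n_*k\tau^2\le1/100$. Then there are nonnegative measures $G'_\pm$ on $[-1/5,1/5]^2$, of equal mass $w\le15n_*k\tau^2$, such that $\lambda=G_++G'_+-G_--G'_-$ satisfies*
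$$\lambda_{jl}=0\quad\text{for }j,l\le k,\qquad\|\lambda\|^2\le C(n_*\tau^2)^2\,k\,9^{-k}.$$

*Proof.* Let $\xi_u=[u]-[-u]$, so that $G_+-G_-=\frac12\xi_\tau\otimes\xi_{\tau/4}$. For $0\le u\le\tau$ we have $\|\xi_u\|^2=4\sinh(n_*u^2)\le5n_*u^2$. This proves the first claim.

Put $\varrho=\sqrt{k/n_*}/5$, so that $\tau\le\varrho/2$ and $\varrho\le1/5$. Bernstein's inequality states that a polynomial $p$ of degree at most $k$, bounded by one on $[-\varrho,\varrho]$, has $|p'(x)|\le k/\sqrt{\varrho^2-x^2}$. Thus $|p(u)-p(-u)|\le3ku/\varrho$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\widetilde\xi_u$ on $[-\varrho,\varrho]$, of total variation at most $3ku/\varrho$, whose moments of orders $0,\dots,k$ equal those of $\xi_u$.

For $j>k$, the $j$th moment of $\xi_u-\widetilde\xi_u$ is at most $5k(u/\varrho)\varrho^j$ in absolute value. Since $(k/25)^j/j!\le9^{-j}$ for $j>k$,
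$$\|\xi_u-\widetilde\xi_u\|^2\le625\,kn_*u^2\,9^{-k},\qquad\text{and hence}\qquad\|\widetilde\xi_u\|^2\le Cn_*u^2.$$

The measure $\frac12\widetilde\xi_\tau\otimes\widetilde\xi_{\tau/4}$ has total mass zero. Let $G'_-$ and $G'_+$ be its positive and negative parts. Each has mass at most $9k^2\tau^2/(16\varrho^2)\le15n_*k\tau^2$. Finally,
$$2\lambda=(\xi_\tau-\widetilde\xi_\tau)\otimes\xi_{\tau/4}+\widetilde\xi_\tau\otimes(\xi_{\tau/4}-\widetilde\xi_{\tau/4}),$$
which gives the norm bound. The vanishing moments follow from the construction. ∎

### B.2 Two populations

Associate with $(x,y)$ the experiment in which $X$ and $Z$ are independent signs with means $x$ and $y$. Draw $(x,y)$ from $\Pi_\pm=(G_\pm+G'_\pm)/(1+w)$, and let $f_\pm$ be the density of the $n$ resulting units relative to uniform signs.

For given $(x,y)$ this density is $\prod_i(1+xX_i)(1+yZ_i)$. Taking $n_*=n$ and using orthonormality of products of signs,
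$$\int(f_+-f_-)^2\le\sum_{j,l\le n}\binom nj\binom nl\lambda_{jl}^2\le\|\lambda\|^2.$$
The arithmetic–geometric mean inequality, applied to the two atoms of $G_\pm$, gives
$$(1+w)f_\pm\ge(1-\tau^2)^n\ge1/2\qquad\text{when }n\tau^2\le1/2.$$
For $w\le1/2$, the $\chi^2$ divergence is therefore at most $3\|\lambda\|^2$. It is zero if $k=n$.

Let $c_0$ be a small absolute constant. We use whichever of the following two choices gives the larger $\tau$.

- Take $G'_\pm=0$ and $\tau^2=c_0\eta/n$. The divergence is at most $Cc_0^2\eta^2$.
- Take $k=\min\{n,\lceil\log(e+\varepsilon/\eta)\rceil\}$, $\tau^2=c_0\varepsilon/(nk)$, and $G'_\pm$ from Lemma 3. Then $w\le\varepsilon$. Either $k=n$ or $9^{-k}\le(\eta/\varepsilon)^2$, so the divergence is again at most $Cc_0^2\eta^2$.

Since $k\le2L$, the chosen value satisfies $\tau\ge cs$.

### B.3 Reduction to testing

Give each experiment a uniform type $j\in\{1,\dots,d\}$, and put $S=(j,X)$ and $Y=Z/2$. For $\sigma\in\{\pm1\}^d$, let $h_\sigma(j,X)=\sigma_jX/8$, and draw $(x,y)$ from $\Pi_{\sigma_j}$. The atoms of $G_{\sigma_j}$ are valid for $h_\sigma$, so Assumption 1 holds.

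Changing one coordinate of $\sigma$ changes the law of the data by Kullback–Leibler divergence at most $(K/d)Cc_0^2\eta^2=Cc_0^2$. For small $c_0$, the total variation distance is at most $1/2$.

Fix $j$ and $x\in\{\pm\tau\}$. The surrogate distribution does not depend on $\sigma_j$, while the valid experiment has $\mathbb E_PY=\sigma_jx/8$. For uniform $\sigma$, any rule therefore errs by at least $\tau/8$ with probability at least $1/4$. These experiments have total mass $1/(1+w)\ge2/3$. Averaging over $j$, $x$ and $\sigma$ proves the theorem. ∎

*Structural form.* Put $\alpha=y-\sigma_jx/4$. Let $U$ be a sign with $\mathbb E[U\mid X]=\sigma_j(x-X)/2$. It is a fair sign in every experiment. Let $W$ be a sign generated from $X$ and independent noise, with conditional mean $\sigma_jX/2+2\alpha\in[-1,1]$. Let $Z$ equal $U$ or $W$ according to an independent fair coin. Then $\mathbb E[Z\mid X]=y$, as required. This has the form (5), with no direct effect when $\alpha=0$.

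*Corrupted batches.* With $G'_\pm=0$, the two laws of a batch are within total variation distance $Cn\tau^2$. If this is at most $\varepsilon$, mixing each with an $\varepsilon$ fraction of arbitrary batches can make them equal. This proves Remark 4.

## C Proof of Theorem 3

Put $p(u)=T_{n/2}\big(\frac{1+t^2-2u}{1-t^2}\big)$. Then $p(0)=T$, $1\le p\le T$ on $[0,t^2]$, and $|p|\le1$ on $[t^2,1]$. Hence $0\le q^{(t)}\le1$ on $[-1,1]$, $q^{(t)}(x)\le C_{n,t}x^2$, and
$$q^{(t)}(x)\ge\frac{T-1}{T+1}=\frac1\Lambda\qquad\text{for }t\le|x|\le1.$$
Hoeffding's inequality and comparison with the net point nearest to $h_0$ give $Q_{q^{(t)}}(\widehat h)\le\varepsilon+C_{n,t}\eta$. Markov's inequality proves (a).

For (b), let $t^2=u_0<\dots<u_{n/2}=1$ be the points with $p(u_j)=(-1)^j$. Lagrange interpolation gives $f(0)=\sum_j\ell_jf(u_j)$ for all polynomials $f$ of degree at most $n/2$, where $\ell_j$ has sign $(-1)^j$. Taking $f=1$ and $f=p$ gives $\sum_j\ell_j=1$ and $\sum_j|\ell_j|=T$.

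Let $\lambda$ put mass $\ell_j/2$ at each of $\pm\sqrt{u_j}$. Its positive and negative parts $\lambda^\pm$ have masses $(T\pm1)/2$, and its moments up to order $n$ equal those of $[0]$. With $\rho=\min\{1,\Lambda\varepsilon\}$, define
$$F_{\rm good}=(1-\rho)[0]+\frac{2\rho}{T+1}([0]+\lambda^-),\qquad F_{\rm bad}=(1-\rho)[0]+\frac{2\rho}{T+1}\lambda^+.$$
These distributions have the same first $n$ moments. The first puts mass $\rho/\Lambda\le\varepsilon$ away from zero. The second puts mass $\rho$ on $\{|x|\ge t\}$.

Let $Y=0$, $S\in\{\pm1\}^M$ and $h_j(s)=s_j$, with independent coordinates within each experiment. Under $\Pi_j$, draw the coordinate means independently, the $j$th from $F_{\rm good}$ and the others from $F_{\rm bad}$. The likelihood of $n$ units has degree at most $n$ in each mean, so the law of the data does not depend on $j$. For uniform $j$, any estimator selects another function with probability $1-1/M$. That function errs by at least $t$ on a fraction $\rho$ of experiments. ∎

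## D Identification from two units

### D.1 Proof of Lemma 2

Let $\Phi_P$, $\Phi$ and $\Psi$ be the entire moment generating functions of $P$, $\nu$ and $\mu$. The hypothesis gives
$$\mathbb E[\Phi_P(z)\Phi_P(z')]=\Phi(z)\Phi(z')\Psi(z+z').\tag{8}$$
In particular, $\mathbb E|\Phi_P(z)|^2=|\Phi(z)|^2\Psi(2\operatorname{Re}z)$. By Fatou's lemma, $\Phi_P$ almost surely vanishes at each of the countably many zeros of $\Phi$, to at least the same order. So $f_P=\Phi_P/\Phi$ is almost surely entire. Using Fatou's lemma again at the zeros,
$$\mathbb E|f_P(z)|^2\le e^{2|\operatorname{Re}z|}\quad\text{for all }z.\tag{9}$$

Put $u_P(z)=f_P(z)f_P(-z)$. By Cauchy–Schwarz, $\mathbb E|u_P(z)|\le e^{2|\operatorname{Re}z|}$, which equals one on the imaginary axis. On the real axis $u_P$ is positive, and (8) gives $\mathbb Eu_P=\Psi(0)=1$.

For any complex random variable $\chi$ with $|\chi|\le1$, the function $z\mapsto\mathbb E[\chi u_P(z)]$ is therefore entire, of exponential type, and bounded by one on both axes. The Phragmén–Lindelöf theorem bounds it in each quadrant, so it is constant by Liouville's theorem. As $\chi$ is arbitrary and $u_P(0)=1$, we conclude that $u_P\equiv1$ almost surely. Thus $f_P$ has no zeros.

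By the area mean value inequality and (9),
$$\mathbb E\max_{|z|\le k}|f_P(z)|^2\le(k+1)^2e^{2k+2}.$$
Markov's inequality and the Borel–Cantelli lemma show that $f_P$ is almost surely of exponential type. By Hadamard's theorem, $f_P(z)=e^{\alpha z}$, and $\alpha$ is real because $f_P$ is positive on the real line. So $P$ is the translate of $\nu$ by $\alpha$, and its mean is $\alpha$. Setting $z'=0$ in (8) gives $\alpha\sim\mu$. ∎

### D.2 Proof of Theorem 4

For a multi-index $l=(l_1,\dots,l_{n\wedge4})$, consider the average over experiments of $\prod_ir_{ai}(h)^{l_i}$. By Hoeffding's inequality and (2), it differs from its mean by more than $4\cdot2^{|l|}\eta$ with probability at most
$$2(\zeta/2M)^{8\cdot4^{|l|}}\le(\zeta/M)\,4^{-7-|l|}.$$
Summing over $l$ and $h$, with probability at least $1-\zeta$,
$$\text{each such deviation is at most }4\cdot2^{|l|}\eta,\quad\text{for all }h\in\mathcal H_\delta.\tag{10}$$
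On this event, $\operatorname{dist}(\widehat F_h,F_h)\le4\eta$. Also $\operatorname{dist}(F_h,F_{h'})\le\|h-h'\|_\infty$.

Let $p_0=\Pi(\Delta_{h_0}=0)$ and $\mathcal K=\{F_{\mu,\nu}:\mu(\{0\})\ge p_0\}$. The metric induces weak convergence on $[-2,2]^2$, and $\mu\mapsto\mu(\{0\})$ is upper semicontinuous. So $\mathcal K$ is compact, and the maximum defining the estimator is attained whenever the constraint is feasible.

By Assumption 2, the true pair $(\mu,\nu)$ is feasible together with the net point nearest to $h_0$. Therefore $\widehat\mu(\{0\})\ge p_0$ and
$$\operatorname{dist}(F_{\widehat h},\mathcal K)\le8\eta+\delta\to0.$$

The map $h\mapsto\operatorname{dist}(F_h,\mathcal K)$ is continuous on the compact set $\mathcal H$. If it vanishes at $h$, then Lemma 2, applied to the law of $Y-h(S)$ in a random experiment, shows that $h\in\mathcal H_0$. It is therefore bounded away from zero outside any neighborhood of $\mathcal H_0$. ∎

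## E Proof of Theorem 5

### E.1 Unbiased estimates of powers

**Lemma 4.** *There is an absolute constant $A_0$ with the following property. For every law $\nu$ on $[-1,1]$ and every integer $D\ge1$, there are real power series $g_1^\circ,\dots,g_D^\circ$ with $\|g_j^\circ\|_*\le e^{A_0D}$ and $\int g_j^\circ(x+v)\,d\nu(v)=x^j$.*

*Proof.* Let $\Phi(z)=\int e^{zv}d\nu(v)$, so that $\Phi(0)=1$ and $|\Phi(z)|\le e^{|z|}$. We first find a circle on which $\Phi$ is not too small, by the classical minimum modulus argument.

By Jensen's formula, $\Phi$ has at most $8D/\log2$ zeros $z_i$ in $|z|<4D$. Divide $\Phi$ by their Blaschke product for this disc. The quotient has no zeros in the disc, is bounded there by $e^{4D}$, and has modulus at least one at the origin. By Harnack's inequality, its modulus is at least $e^{-8D}$ on $|z|\le2D$.

On $|z|=\rho\le2D$, the Blaschke factor of $z_i$ has modulus at least $\big|\rho-|z_i|\big|/(6D)$. The logarithm of this bound has average at least $-1-\log12$ over $\rho\in[D,2D]$. Hence some such $\rho$ has $|\Phi|\ge e^{-CD}$ on the whole circle.

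Define
$$g_j^\circ(r)=\frac{j!}{2\pi\mathrm i}\oint_{|z|=\rho}\frac{e^{zr}}{\Phi(z)\,z^{j+1}}\,dz.$$
This function is real on $\mathbb R$ by conjugate symmetry. Integrating $g_j^\circ(x+v)$ against $\nu$ cancels $\Phi$ and gives $x^j$. Since $j!\le\rho^j$, the coefficient of $r^l$ is at most $e^{CD}\rho^l/l!$ in absolute value. Thus $\|g_j^\circ\|_*\le e^{CD+4D}$. ∎

### E.2 Upper bound

Work on the event (10). Let $Q$ and $R$ be the expectations of $\widehat Q$ and $\widehat R$, and let $m_j(P)=\mathbb E_P\,g_j(Y-h(S))$. Then
$$Q(h,g)=\sum_jc_j\,\mathbb E_\Pi m_j,\qquad R(h,g)=\sum_{j=1}^D\mathbb E_\Pi(m_j-\Delta_hm_{j-1})^2.$$
Write $\|c\|_1=\sum_j|c_j|$. Expanding in monomials, (10) gives, uniformly on $\mathcal H_\delta\times\mathcal G$,
$$|\widehat Q-Q|\le4\|c\|_1B\eta,\qquad|\widehat R-R|\le36DB^2\eta.$$
The identity $m_j-\Delta_h^j=\sum_{l=1}^j\Delta_h^{j-l}(m_l-\Delta_hm_{l-1})$ and Cauchy–Schwarz give
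$$|Q(h,g)-\mathbb E_\Pi q(\Delta_h)|\le\|c\|_1\sqrt{D\,R(h,g)}.\tag{11}$$

Take $g^\circ$ from Lemma 4 for the true $\nu$, and let $h_1$ be the net point nearest to $h_0$. Each $g_j^\circ$ is bounded by $B$ and is $B$-Lipschitz on $[-1,1]$. At $(h_1,g^\circ)$, Assumption 2 therefore gives
$$|m_j-\Delta_{h_0}^j|\le B\delta,\qquad|m_j-\Delta_{h_1}m_{j-1}|\le3B\delta.$$
Thus $R(h_1,g^\circ)\le9DB^2\eta$, and this pair is feasible. Since $q(0)=0$ and $0\le q\le1$ on $[-1,1]$, we also have $Q(h_1,g^\circ)\le\varepsilon+\|c\|_1B\sqrt\eta$.

The estimator has $R(\widehat h,\widehat g)\le81DB^2\eta$. Its optimality and (11) give
$$\mathbb E_\Pi q(\Delta_{\widehat h})\le\varepsilon+18D\|c\|_1B\sqrt\eta.$$
A polynomial of degree $D$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the unit circle. So $\|c\|_1\le(D+1)(1+\sqrt2)^D$, and the last term is at most $e^{CJ}\sqrt\eta\le\eta^{1/4}$ when $c_1$ is small.

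It remains to bound $q$ from below. For $x=\sin\theta$ with $|\theta|\le\pi/2$, the multiplication formula for $\csc^2$ gives
$$\frac1{1-q(x)}=\frac{J^2\sin^2\theta}{\sin^2J\theta}=1+x^2\sum_{l=1}^{J-1}\csc^2(\theta+l\pi/J).$$
If $|\theta|\le\pi/J$, the term $l=1$ is at least $J^2/(4\pi^2)$. Otherwise $J|x|\ge2$, and the left side is at least $J^2x^2\ge1+3J^2x^2/4$. In both cases it is at least $1+J^2x^2/40$. Hence $1/q(x)\le1+40/(J^2t^2)$ for $t\le|x|\le1$. Markov's inequality proves (a). ∎

### E.3 Lower bound

Associate with $(x,y)$ the experiment $S=x+V$, $Y=y+V'$. Here $V$ and $V'$ are independent $N(0,1/(64\log K))$ variables, each conditioned to lie in $[-1/4,1/4]$. For either slope, the centered residual has the same law in all experiments. So Assumption 2 holds, and residuals are bounded by one when $|x|,|y|\le1/5$.

Removing the conditioning changes the law of the data by at most $4n/K$ in total variation. In the resulting Gaussian model, the two sample means of an experiment are sufficient and have variance $1/n_*$, where $n_*=64n\log K$.

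Apply Lemma 3 with this $n_*$, with $k=\lceil\log(e+\varepsilon\sqrt K)\rceil$, and with $\tau^2=c_0\varepsilon/(n_*k)$. Define $\Pi_\pm$ as in Appendix B.2. Assumption 1 holds because $w\le\varepsilon$. Relative to the Gaussian law at $(x,y)=(0,0)$, the Hermite expansion gives $\int(f_+-f_-)^2\le\|\lambda\|^2$. The arithmetic–geometric mean inequality gives $(1+w)f_\pm\ge e^{-n_*\tau^2}\ge1/2$.

The $\chi^2$ divergence for one experiment is therefore at most $Cc_0^2\varepsilon^29^{-k}\le Cc_0^2/K$. For small $c_0$ and large $K$, the two laws of the bounded data are within total variation distance $1/2$. The argument of Appendix B.3 with $d=1$ now applies, with $\tau\ge c\sqrt{\varepsilon/n}/\log K$. ∎
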